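# Learning Multi-Attribute Differential Graphs at the Minimax Rate With Only Four Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the block-sparse difference $\Delta$ of two precision matrices, neither of which need be sparse. The graph has $p$ nodes, $m$ attributes per node and $s$ changed blocks. For Gaussian data and fixed $m$, Tugnait proved under an irrepresentability condition that a group lasso estimator has no false edges and blockwise error $O(s\sqrt{\ln p/n})$, provided $n\gtrsim s^2\ln p$. We give a polynomial-time estimator that, for well-conditioned covariances, needs only bounded fourth moments, has no false edges, and has blockwise error
$$O\big(\sqrt{\ln p/n}+\|\Delta\|_F\sqrt{\ln p}/n\big).$$
For graphs of bounded degree, the required sample size is $\ln p$ times a power of $\ln s$. The rate cannot be improved even for Gaussian data. The estimator also tolerates a contaminated fraction $\epsilon$ of the data, at an optimal cost of order $\sqrt\epsilon$ when $\|\Delta\|_F^2\lesssim n$. The main tool is an estimator of a bilinear form in two mean vectors that has Gaussian-type deviations under second-moment assumptions.

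## I. Introduction

The zero pattern of a precision matrix describes the conditional independences of a Gaussian vector and the vanishing partial correlations of a general one. In a multi-attribute model, each of $p$ nodes carries $m$ variables, and an edge corresponds to an $m\times m$ block. Two populations with precision matrices $\Omega_x,\Omega_y$ can be compared through $\Delta=\Omega_y-\Omega_x$. The $s$ nonzero blocks of $\Delta$ form the differential graph, which may be sparse even when both individual graphs are dense.

Tugnait [1] estimates $\Delta$ by minimizing a D-trace loss with a group lasso penalty. The main result, [1, Theorem 1], assumes Gaussian or sub-Gaussian data and an irrepresentability condition. It gives a blockwise error bound, absence of false edges, a Frobenius bound and exact graph recovery. When $m$ and all model constants are bounded, it requires $n\gtrsim s^2\ln p$ samples, and its blockwise error is of order $s\sqrt{\ln p/n}$.

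This paper proves the four conclusions for heavy-tailed and contaminated data, with fewer samples and at the optimal blockwise rate.

### A. Related Work

Direct estimators of $\Delta$ for $m=1$ appear in [2]–[4]. Non-convex penalties for multi-attribute data are treated in [5], by the method of [1]. Cai and Zhang [6, Theorem 4.1] obtain Frobenius error $\sqrt{s\ln p/n}$ for well-conditioned Gaussian models with $\|\Delta\|_F=O(1)$ and $n\gtrsim s\ln p$. Zhao, Ma and Kolar [7] derive a minimax rate when an $\ell_1$ norm of $\Delta$ is bounded. All these estimators use sample covariances.

Polynomial tails are allowed in [3], at the price of a sample size polynomial in $p$. Xu and Gu [8] use rank correlations in a transelliptical model. Robust entrywise covariance estimates exist under four moments [9], but inserting them into the argument of [1] leaves its powers of $s$ in place.

We use several ideas from other settings.

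- Median-of-means estimation of U-statistics is due to Joly and Lugosi [10]. Its degenerate term would give $\|\Delta\|_F\ln p/n$ here, in place of $\|\Delta\|_F\sqrt{\ln p}/n$.
- Our treatment of group means by symmetrization and concentration follows Lugosi and Mendelson [11].
- Grothendieck factorization is used to find a large submatrix of small norm in [12].
- Spectral filtering comes from [13], and is applied to corrupted rows and columns in [14].
- Robust gradients on fresh batches appear in [15], and recursive gradient estimates in [16]. Streaming sparse regression under irrepresentability is studied in [17].
- Our support argument is the primal-dual witness method of [18].
- The lower bounds adapt the rare-component construction of [19] and the second-order effect known for signal strength estimation in dense regression [20].

### B. Our Contributions

Theorem 1 gives all four conclusions of [1, Theorem 1] under bounded fourth moments and contamination. The factor $s$ in the error becomes $1+\|\Delta\|_F/\sqrt n$. The factor $s^2$ in the sample size becomes at most $\min\{d^2,s\}$ times a power of $\ln s$, where $d$ is the maximum degree. Theorem 2 gives a Frobenius bound with no irrepresentability or sample size condition. Theorem 3 gives lower bounds for blockwise estimation and graph recovery.

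The upper bounds rest on two constructions. Lemma 1 estimates a bilinear form by filtering the matrix of all products of group means. Algorithm 2 thresholds the increments of a gradient recursion, so that its output exactly minimizes a slightly perturbed population objective.

### C. Outline and Notation

Sec. II states the model, Sec. III the estimators, and Sec. IV the results. The proofs are in Appendices A–C.

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the trace or Euclidean inner product. The norm $\|M\|_{\infty\to1}$ is the maximum of $v^\top Mw$ over sign vectors $v,w$. For $A\in\mathbb R^{mp\times mp}$ with $m\times m$ blocks $A^{(jk)}$, put
$$|A|_\infty=\max_{j,k}\|A^{(jk)}\|_F,\qquad |A|_1=\sum_{j,k}\|A^{(jk)}\|_F .$$
These are $\|\mathcal C(A)\|_\infty$ and $\|\mathcal C(A)\|_1$ in [1]. The matrix $A_S$ retains only the blocks indexed by $S$.

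Group soft-thresholding $\mathcal S_\mu$ multiplies each block $A^{(jk)}$ by $(1-\mu/\|A^{(jk)}\|_F)_+$. It is nonexpansive in Frobenius norm. If $|A'-A|_\infty\le\mu$, then
$$\|\mathcal S_\mu(A')^{(jk)}\|_F\le\|A^{(jk)}\|_F\ \text{ for all }j,k,\qquad |\mathcal S_\mu(A')-A|_\infty\le2\mu. \tag{1}$$
Positive constants $c,C$ may change between lines. They depend only on the number $K$ introduced next.

## II. Model and Penalized D-Trace Loss

Let $x,y\in\mathbb R^{mp}$ have zero mean, laws $P_x,P_y$ and covariances $\Sigma_x,\Sigma_y$. Fix $K\ge2$ and assume the following.

**(A1)** $\Sigma_x,\Sigma_y\succeq K^{-1}I$, and $\mathbb E\langle v,x\rangle^4\le K^2$, $\mathbb E\langle v,y\rangle^4\le K^2$ for all unit vectors $v$.

We observe two independent i.i.d. samples of size $n$. They are drawn from arbitrary laws within total variation distance $\epsilon\ge0$ of $P_x$ and $P_y$, respectively. This includes Huber contamination. If the sample sizes differ, take $n$ to be the smaller one.

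Put $\Delta=\Sigma_y^{-1}-\Sigma_x^{-1}$, $S=\{(j,k):\Delta^{(jk)}\ne0\}$ and $s=|S|$. Assumption (A1) gives $\Sigma_x,\Sigma_y\preceq KI$. Since $\Delta$ has rank at most $ms$,
$$\|\Delta\|\le K,\qquad \|\Delta\|_F\le K\sqrt{ms}. \tag{2}$$
Fix $F\ge\max\{1,\|\Delta\|_F\}$ and $\tau>2$, and define
$$\delta=\sqrt{\frac{m+\tau\ln p}{n}+\epsilon},\qquad r=\sqrt m\,\delta\Big(1+\frac F{\sqrt n}\Big),\qquad \ell=\ln(eF). \tag{3}$$

Let $\Gamma D=\Sigma_xD\Sigma_y$. This operator is self-adjoint with spectrum in $[K^{-2},K^2]$, and $\Gamma\Delta=\Sigma_x-\Sigma_y$. With $\eta=K^{-2}$ and $\chi=1-K^{-4}$,
$$\|D-\eta\Gamma D\|_F\le\chi\|D\|_F. \tag{4}$$
For a matrix $\zeta$, define
$$J_{\zeta,\lambda}(D)=\tfrac12\langle D-\Delta,\Gamma(D-\Delta)\rangle+\langle\zeta,D\rangle+\lambda|D|_1. \tag{5}$$
Up to an additive constant, $J_{0,\lambda}$ is the population version of the objective in [1]. We aim to compute the minimizer of $J_{\zeta,\lambda}$ for some $\zeta$ with small $|\zeta|_\infty$.

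## III. Optimization

### A. Robust Estimation of a Bilinear Form

The first algorithm estimates $\theta=(\mathbb Ea)^\top D\,\mathbb Eb$ from $N$ observations of each of two random vectors $a,b$. It takes an integer $u\ge1$ that controls the confidence level. The absolute constants $C_1\in\mathbb N$ and $C_2$ are fixed in Lemma 1.

**Algorithm 1.** Put $g=C_1u$ and
$$\sigma=C_2\sqrt{u/N}\,\big(\|D\|+\|D\|_F/\sqrt N\big).$$

1. Form $g$ disjoint groups of size $\lfloor N/g\rfloor$ from each sample, with means $\bar a_i,\bar b_j$. Set $M_{ij}=\bar a_i^\top D\bar b_j$.
2. For each candidate $\vartheta=M_{ij}+k\sigma$, with $i,j\le g$ and integer $|k|\le g$, form
$$B=\begin{pmatrix}0&M-\vartheta\mathbf1\mathbf1^\top\\ M^\top-\vartheta\mathbf1\mathbf1^\top&0\end{pmatrix}.$$
For weights $w\in[0,1]^{2g}$, write $B_w=\operatorname{diag}(w)^{1/2}B\operatorname{diag}(w)^{1/2}$.
3. Start with $w=\mathbf1$. While $\|B_w\|>4\sigma g$, take a unit eigenvector $v$ whose eigenvalue has largest modulus. Subtract from $w$ the largest multiple of $(v_i^2)_i$ that keeps $w$ nonnegative.
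4. Accept $\vartheta$ if the final weights satisfy $\sum_i(1-w_i)\le g/10$.

Return the smallest accepted candidate, or zero if there is none.

In step 3, $v_i=0$ whenever $w_i=0$. Each pass therefore sets a new weight to zero, and there are at most $2g$ passes.

### B. Estimation of the Gradient

Batch $t=0,1,\dots$ consists of $N_t=\lfloor n/(4(t+1)^2)\rfloor$ unused observations from each population. One sequence of batches uses fewer than $n/2$ observations from each.

Let $x_j,y_j\in\mathbb R^m$ be the attributes of node $j$. Fix a $1/4$-net of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. Given $D$, a block $(j,k)$ and net points $v,w$, apply Algorithm 1 to batch $t$ with
$$a=\langle v,x_j\rangle x/K,\qquad b=\langle w,y_k\rangle y/K,\qquad u=\lceil5m+\tau\ln p+t+3+4\epsilon N_t\rceil .$$
Its output, multiplied by $K^2$, estimates $v^\top(\Gamma D)^{(jk)}w$. Choose the block $\hat\Gamma_t[D]^{(jk)}$ to minimize the largest discrepancy from these estimates over $v,w$. This is a linear program.

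Estimate the blocks of $\Sigma_x$ in the same way, using the scalars $a=\langle v,x_j\rangle\langle w,x_k\rangle/K$ and $b=D=1$, and multiplying the output by $K$. Do likewise for $\Sigma_y$. Let $\hat A_t$ be the resulting estimate of $\Sigma_x-\Sigma_y$. With the constant $C_0$ of Lemma 2, put
$$\nu_t=C_0(t+1)^{3/2}\sqrt m\,\delta,\qquad \mu_t(D)=\nu_t\Big(\|D\|+\frac{(t+1)\|D\|_F}{\sqrt n}\Big). \tag{6}$$

### C. Proximal Gradient Descent With Thresholded Increments

**Algorithm 2.** The inputs are a center $D_0$, a radius $R$ and a penalty $\lambda$. Let $T$ be the least positive integer with $\chi^TF\le\delta$, and define
$$\Pi(V)=\arg\min_{\|D-D_0\|\le R}\ \tfrac12\|D-V\|_F^2+\eta\lambda|D|_1 .$$

1. Set $V_1=D_0-\eta(\hat\Gamma_0[D_0]-\hat A_0)$ and $D_1=\Pi(V_1)$.
2. For $t=1,\dots,T-1$, put $H_t=D_t-D_{t-1}$ and set
$$V_{t+1}=V_t+\mathcal S_{\eta\mu_t(H_t)}\big(H_t-\eta\hat\Gamma_t[H_t]\big),\qquad D_{t+1}=\Pi(V_{t+1}). \tag{7}$$
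3. Return $D_T$.

Our main estimator runs Algorithm 2 twice, on disjoint data. Put $\lambda_1=\ell^{5/2}\lambda$, and let $\kappa,\rho$ be as in Sec. IV.

- The first run has center $0$, radius $2K+4\kappa\rho\lambda_1$ and penalty $\lambda_1$.
- The second run is centered at the first output, with radius $4\kappa\rho\lambda_1$ and penalty $\lambda$.

Let $\hat\Delta$ be the symmetric part of the second output. Its nonzero blocks form the estimated graph, so the detection threshold is zero, as in [1].

A simpler estimator $\check\Delta$ suffices for Frobenius loss. If $\delta$ exceeds a sufficiently small constant, set $\check\Delta=0$. Otherwise let $T'$ be the least integer with $\chi^{T'}\le\delta$, and put $D_{T'}=0$. For $t=T'-1,\dots,0$, set
$$D_t=\operatorname{proj}\,\mathcal S_{\eta(\mu_t(D_{t+1})+\nu_t)}\big(D_{t+1}-\eta(\hat\Gamma_t[D_{t+1}]-\hat A_t)\big). \tag{8}$$
Here $\operatorname{proj}$ is the Frobenius projection onto $\{D:\|D\|\le K,\ \|D\|_F\le F\}$. Set $\check\Delta=D_0$.

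### D. Computational Complexity

We treat eigendecompositions and convex subproblems as solved exactly. Algorithm 1 uses $O(g^4)$ eigendecompositions of size $2g$. Each estimator has $O(\ln(enF))$ rounds, each with at most $3\cdot81^mp^2$ calls to Algorithm 1. The cost is polynomial in $n$ and $p$ for $m=O(\ln p)$, and in particular for the fixed $m$ assumed in [1].

## IV. Theoretical Analysis

Let $\rho\ge1$ be an upper bound on the spectral norm of the $p\times p$ indicator matrix of $S$. For nonempty $S$, one may take $\rho=\min\{d,\sqrt s\}$, where $d$ is the largest number of nonzero blocks in a row. We use the following irrepresentability condition.

**(A2)** There are $\kappa\ge1$ and $\alpha\in(0,1]$ such that every $D$ supported on $S$ satisfies
$$|D|_\infty\le\kappa|(\Gamma D)_S|_\infty,\qquad |(\Gamma D)_{S^c}|_\infty\le(1-\alpha)|(\Gamma D)_S|_\infty .$$

By the triangle inequality, the conditions of [1, Theorem 1] imply (A2) with the same $\alpha$ and with $\kappa=\max\{1,\kappa_\Gamma\}$.

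**Theorem 1.** There are $c,C>0$, depending only on $K$, with the following property. Assume (A1), (A2) and
$$\kappa\rho\,\ell^5\sqrt m\,\delta\le c\,\alpha, \tag{9}$$
and take $\lambda=Cr/\alpha$. Then, with probability at least $1-2/p^{\tau-2}$:

(i) $|\hat\Delta-\Delta|_\infty\le2\kappa\lambda$.

(ii) $\hat\Delta_{S^c}=0$.

(iii) $\|\hat\Delta-\Delta\|_F\le2K^2\sqrt s\,\lambda$ and $\|\hat\Delta-\Delta\|\le2\kappa\rho\lambda$.

(iv) If $\min_{(j,k)\in S}\|\Delta^{(jk)}\|_F>2\kappa\lambda$, the estimated graph is the true differential graph.

The proof is in Appendix A. The next result does not use (A2) or (9).

**Theorem 2.** Under (A1), with probability at least $1-1/p^{\tau-2}$,
$$\|\check\Delta-\Delta\|_F\le C\sqrt s\,r .$$

The proof is in Appendix B. For the lower bounds, let $\mathcal P(F)$ consist of the pairs $(P_x,P_y)$ that satisfy (A1), have $\|\Delta\|_F\le F$, admit $\rho=2$, and satisfy (A2) with $\kappa=2$, $\alpha=1/2$.

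**Theorem 3.** There are absolute constants $c,p_0$ such that the following holds for $p\ge p_0$, $n\ge m$ and $\sqrt m\le F\le\sqrt{mp}$.

(i) For every estimator, some pair in $\mathcal P(F)$ and some admissible contamination make its $|\cdot|_\infty$ error, with probability at least $1/2$, no smaller than
$$c\min\Big\{\sqrt m,\ \sqrt{m\Big(\frac{m+\ln p}{n}+\epsilon\Big)}+\frac{F\sqrt{m^2+\ln p}}{n}\Big\}.$$

(ii) Every graph estimator fails with probability at least $1/2$ for some admissibly contaminated pair in $\mathcal P(F)$ whose nonzero blocks $\Delta^{(jk)}$ all have Frobenius norm at least
$$c\min\Big\{\sqrt m,\ \sqrt{m\Big(\frac{\ln p}{n}+\epsilon\Big)}+\frac{F\sqrt{\ln p}}{n}\Big\}.$$

(iii) Over uncontaminated Gaussian pairs alone, (i) holds with the bound $c\min\{\sqrt m,\ \sqrt{m^2+\ln p}\,(n^{-1/2}+F/n)\}$.

The proof is in Appendix C.

**Remark 1: Convergence rate.** Let $\epsilon=0$, and let $m$, $\tau$ and the model constants be bounded. By (2), we may take $F\lesssim\sqrt s$. The two main theorems then compare as follows.

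| | [1, Theorem 1] | Theorem 1 |
|---|---|---|
| Tails | sub-Gaussian | four moments |
| Sample size | $s^2\ln p$ | $\min\{d^2,s\}\ln^{10}(eF)\ln p$ |
| Blockwise error and required signal | $s\sqrt{\ln p/n}$ | $(1+F/\sqrt n)\sqrt{\ln p/n}$ |
| Frobenius error | $s^{3/2}\sqrt{\ln p/n}$ | $(1+F/\sqrt n)\sqrt{s\ln p/n}$ |

In the sample size range of [1], both errors improve by a factor of order $s$. Theorem 1 also applies when $n\ll s$. Theorem 2 attains the Gaussian rate of [6] under four moments, and relaxes $\|\Delta\|_F=O(1)$ to $\|\Delta\|_F=O(\sqrt n)$.

**Remark 2: Optimality.** Fix $\tau$, and assume (9) and the hypotheses of Theorem 3. The zero estimator has error at most $K\sqrt m$. Theorems 1 and 3 therefore identify $\min\{\sqrt m,r\}$ as the minimax blockwise rate over $\mathcal P(F)$ in each of these cases:

- $F^2\lesssim n$, for all $m$ and $\epsilon$;
- $\epsilon\lesssim(m+\ln p)/n$, for all $F$, when $m$ is bounded or $m\ge\ln p$.

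For bounded $m$, the signal level in Theorem 1(iv) is optimal in the same cases. For bounded $m$ and $\epsilon=0$, Theorem 3(iii) shows that heavy tails cost only a constant factor. We do not claim optimality in the other cases, or for condition (9).

**Remark 3: The estimator must change.** Let $m=1$. Let all coordinates of $x$ and $y$ be independent and symmetric, with modulus $(np)^{1/4}$ with probability $1/(np)$ and modulus $1$ otherwise. Then $\Delta=0$, and (A1) holds with $K=3$.

With probability bounded away from zero, the $x$ sample has exactly one large entry and the $y$ sample has none. The sample covariances then satisfy $|\hat\Sigma_x-\hat\Sigma_y|_\infty\ge(\sqrt{np}-1)/n$. Zero minimizes the objective of [1] only if $\lambda\ge|\hat\Sigma_x-\hat\Sigma_y|_\infty$. Thus conclusion (ii) fails for that estimator unless $\lambda\gtrsim\sqrt{p/n}$.

**Remark 4: Scope.** Assumption (A1) concerns all directions, not just coordinates. For Gaussian data it amounts to two-sided eigenvalue bounds. These are not assumed in [1, Theorem 1], although the lower bound enters [1, Theorem 2] and the upper bound follows from the bounded $M_\Sigma$ of [1, Remark 1]. As in [1], the theoretical tuning uses bounds on population quantities. The contaminating laws are arbitrary, but they may not depend on the realized sample.

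## V. Conclusions

For well-conditioned models with a fixed number of attributes, four moments suffice to estimate an irrepresentable differential graph at the blockwise rate that is optimal for Gaussian data. The estimator has no false edges and tolerates contamination. The optimal dependence on $\epsilon$ when $\|\Delta\|_F^2\gg n$ is not settled here.

## Appendix A: Technical Lemmas and Proof of Theorem 1

We use three standard facts.

**(F1)** If $\mathcal A$ has probability at least $1/2$ in a product of $L$ probability spaces, then the Hamming distance to $\mathcal A$ is at least $k$ with probability at most $2e^{-k^2/L}$ [21, Proposition 2.1.1].

**(F2)** For every real matrix $A$, there are probability vectors $\pi,\pi'$ such that, for all $v,w$,
$$|v^\top Aw|\le2\|A\|_{\infty\to1}\Big(\sum_i\pi_iv_i^2\Big)^{1/2}\Big(\sum_j\pi'_jw_j^2\Big)^{1/2}.$$
This is Grothendieck's theorem [22].

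**(F3)** Let $\xi_1,\dots,\xi_g$ be independent with $\mathbb E\xi_i\xi_i^\top\preceq I/N'$, and let $e_i$ be independent random signs. Symmetrization and contraction [23] give, for any bounded set $\mathcal V$,
$$\mathbb E\sup_{v\in\mathcal V}\sum_i|\langle\xi_i,v\rangle|\le\frac g{\sqrt{N'}}\sup_{v\in\mathcal V}\|v\|+2\,\mathbb E\sup_{v\in\mathcal V}\Big\langle\sum_ie_i\xi_i,v\Big\rangle .$$

**Lemma 1.** There are absolute constants $C_1,C_2$ with the following property. Suppose $\mathbb Eaa^\top\preceq I$ and $\mathbb Ebb^\top\preceq I$. Fix $D$, and draw two independent i.i.d. samples of size $N\ge C_1u$. With probability at least $1-e^{-u}$, after any replacement of at most $u$ observations, Algorithm 1 returns $\hat\theta$ with
$$|\hat\theta-\theta|\le18C_2\Big(\|D\|\sqrt{\frac uN}+\frac{\|D\|_F\sqrt u}{N}\Big).$$

*Proof.* The case $D=0$ is trivial, so assume $\sigma>0$.

*Step 1: the uncorrupted matrix.* Put $N'=\lfloor N/g\rfloor\ge N/(2g)$, $\xi_i=\bar a_i-\mathbb Ea$ and $\xi'_j=\bar b_j-\mathbb Eb$. These vectors are independent and centered, with covariances at most $I/N'$. We have
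$$M_{ij}-\theta=\xi_i^\top D\,\mathbb Eb+(\mathbb Ea)^\top D\xi'_j+U_{ij},\qquad U_{ij}=\xi_i^\top D\xi'_j .$$
Since $\|\mathbb Ea\|,\|\mathbb Eb\|\le1$, each of the first two terms defines a matrix with expected $\infty\to1$ norm at most $g^2\|D\|/\sqrt{N'}$.

Let $\mathcal V=\{D\sum_jw_j\xi'_j:w\in\{\pm1\}^g\}$. Then $\|U\|_{\infty\to1}=\sup_{v\in\mathcal V}\sum_i|\langle\xi_i,v\rangle|$. By Cauchy–Schwarz,
$$\mathbb E\sup_{v\in\mathcal V}\Big\langle\sum_ie_i\xi_i,v\Big\rangle=\sum_j\mathbb E\Big|\Big\langle\sum_ie_i\xi_i,D\xi'_j\Big\rangle\Big|\le\frac{g^{3/2}\|D\|_F}{N'}.$$
Applying (F3) to the $\xi'_j$ gives
$$\mathbb E\sup_{v\in\mathcal V}\|v\|=\mathbb E\sup_{\|z\|\le1}\sum_j|\langle\xi'_j,D^\top z\rangle|\le\frac{g\|D\|+2\sqrt g\|D\|_F}{\sqrt{N'}}.$$
Now apply (F3) to the $\xi_i$, conditionally on the $\xi'_j$. This yields
$$\mathbb E\|U\|_{\infty\to1}\le\frac{g^2\|D\|+4g^{3/2}\|D\|_F}{N'}.$$
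Consequently
$$\mathbb E\|M-\theta\mathbf1\mathbf1^\top\|_{\infty\to1}\le8g^2\sigma_0,\qquad \sigma_0=\sqrt{g/N}\,\big(\|D\|+\|D\|_F/\sqrt N\big).$$

*Step 2: a large submatrix of small spectral norm.* By Markov's inequality, the event $\mathcal A=\{\|M-\theta\mathbf1\mathbf1^\top\|_{\infty\to1}\le16g^2\sigma_0\}$ has probability at least $1/2$. It is a set in the product space of the $2g$ group means. Choose $C_1\ge200$ so large that $2e^{-g/80000}\le e^{-u}$. By (F1), with probability at least $1-e^{-u}$, the group means agree with a point of $\mathcal A$ outside at most $g/200$ indices.

Delete those rows and columns. Also delete the at most $u\le g/200$ rows and columns affected by replacements. The remaining part of the observed $M-\theta\mathbf1\mathbf1^\top$ has $\infty\to1$ norm at most $16g^2\sigma_0$.

Apply (F2) to this submatrix. Delete the indices at which $\pi$ or $\pi'$ exceeds $200/g$, which removes at most $g/200$ rows and $g/200$ columns. The surviving set $G\subset\{1,\dots,2g\}$ has $|G^c|\le g/50$, and the corresponding submatrix satisfies
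$$\|(M-\theta\mathbf1\mathbf1^\top)_G\|\le6400\,g\sigma_0=g\sigma, \tag{10}$$
where we set $C_2=6400\sqrt{C_1}$.

*Step 3: some candidate is accepted.* By (10), each surviving entry of $M$ is within $g\sigma$ of $\theta$. Hence some candidate has $|\vartheta-\theta|\le\sigma$. For this candidate, $\|(B_w)_{GG}\|\le2g\sigma$ for all weights $w\in[0,1]^{2g}$.

In any pass of the loop, $\Lambda:=\|B_w\|>4g\sigma$. Restricting $B_wv=\pm\Lambda v$ to $G$ gives
$$\Lambda\|v_G\|\le2g\sigma\|v_G\|+\Lambda\|v_{G^c}\|.$$
Thus $\|v_G\|\le2\|v_{G^c}\|$, and $\|v_{G^c}\|^2\ge1/5$. At least one fifth of all removed weight comes from $G^c$. The total removed is at most $5|G^c|\le g/10$, so the candidate is accepted.

*Step 4: every accepted candidate is accurate.* For an accepted $\vartheta$, at most $g/5$ final weights are below $1/2$. Hence $G\cap\{i:w_i\ge1/2\}$ contains at least $g/2$ rows and $g/2$ columns. On this submatrix, $M-\vartheta\mathbf1\mathbf1^\top$ has norm at most $2\|B_w\|\le8g\sigma$. Subtracting and using (10) gives $|\vartheta-\theta|\,g/2\le9g\sigma$. ∎

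**Lemma 2.** There are $c,C_0$ such that the following holds under (A1) whenever $(t+1)^3\delta^2\le c$. If $D$ is independent of batch $t$, then with probability at least $1-e^{-t-1}p^{2-\tau}$,
$$|\hat\Gamma_t[D]-\Gamma D|_\infty\le\mu_t(D),\qquad |\hat A_t-\Gamma\Delta|_\infty\le\nu_t .$$

*Proof.* Condition on $D$. By (A1) and Cauchy–Schwarz, all the vectors $a,b$ of Sec. III-B have second-moment matrices at most $I$ under $P_x,P_y$. For small $c$, we have $N_t\ge n/(8(t+1)^2)$ and
$$u/N_t\le C(t+1)^3\delta^2\le1/C_1 .$$

Couple each observation with one from $P_x$ or $P_y$, independently, so that they differ with probability at most $\epsilon$. By the exponential Markov inequality, more than $u$ of the $2N_t$ observations differ with probability at most $e^{-u+4\epsilon N_t}$.

Apply Lemma 1 to the at most $3\cdot81^mp^2$ scalar estimates. The total failure probability is at most
$$3\cdot81^mp^2e^{-u}+e^{-u+4\epsilon N_t}\le e^{-t-1}p^{2-\tau}.$$
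The true block is a competitor in each linear program. So the fitted block errs, on pairs of net points, by at most twice the scalar error bound. Finally, every $m\times m$ matrix $A$ satisfies
$$\|A\|_F\le\sqrt m\|A\|\le2\sqrt m\max_{v,w\text{ in the net}}|v^\top Aw| .$$
This gives the bounds (6). ∎

**Lemma 3.** Assume (A1), (A2) and $|\zeta|_\infty\le\alpha\lambda/4$. The minimizer $\tilde D$ of $J_{\zeta,\lambda}$ is supported on $S$, and $H=\tilde D-\Delta$ satisfies
$$|H|_\infty\le2\kappa\lambda,\qquad \|H\|\le2\kappa\rho\lambda,\qquad \|H\|_F\le2K^2\sqrt s\,\lambda, \tag{11}$$
$$\|H\|_F\le K^2F,\qquad \lambda|\tilde D|_1\le K^2F^2. \tag{12}$$

*Proof.* First let $\tilde D$ minimize over matrices supported on $S$. Its optimality condition gives $|(\Gamma H)_S|_\infty\le(1+\alpha/4)\lambda$. By (A2),
$$|(\Gamma H+\zeta)_{S^c}|_\infty\le(1-\alpha)(1+\alpha/4)\lambda+\alpha\lambda/4<\lambda .$$
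So $\tilde D$ also satisfies the unrestricted optimality condition. It is the unique minimizer by strong convexity.

The first bound in (11) follows from (A2). The spectral norm of $H$ is at most that of its matrix of block norms, and hence at most $\rho|H|_\infty$. The third bound follows from
$$K^{-2}\|H\|_F^2\le\langle H,\Gamma H\rangle\le2\lambda\sqrt s\|H\|_F .$$
For (12), use
$$\frac{\|H\|_F^2}{2K^2}+\frac\lambda2|\tilde D|_1\le J_{\zeta,\lambda}(\tilde D)\le J_{\zeta,\lambda}(0)\le\frac{K^2F^2}2. \qquad ∎$$

**Lemma 4.** There is $C_3$ such that the following holds under (A1), (A2) and (9), for all sufficiently small $c$. Suppose the inputs of Algorithm 2 are fixed and satisfy
$$\|D_0-\Delta\|\le R/2,\quad 4\kappa\rho\lambda\le R,\quad \|D_0-\Delta\|_F\le K^2F,\quad \lambda|D_0|_1\le K^2F^2, \tag{13}$$
$$C_3\big(r+\ell^{5/2}\sqrt m\,\delta R\big)\le\alpha\lambda/4. \tag{14}$$
Then, with probability at least $1-p^{2-\tau}$, its output is the unconstrained minimizer of $J_{\zeta,\lambda}$ for some $\zeta$ with $|\zeta|_\infty\le\alpha\lambda/4$.

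*Proof.* We have $T\le C(\ell+\ln(1/\delta))$, and (9) gives $\ell^5\delta\le c$. So $T^3\delta^2$ is small enough for Lemma 2. Each $H_t$ depends only on earlier batches. Hence the conclusions of Lemma 2 hold in all rounds, outside an event of probability at most $\sum_{t\ge0}e^{-t-1}p^{2-\tau}\le p^{2-\tau}$. Assume from now on that they hold.

Define $\zeta_t$, for $0\le t<T$, by
$$V_{t+1}=D_t-\eta\big(\Gamma(D_t-\Delta)+\zeta_t\big). \tag{15}$$
By (2) and (13),
$$|\zeta_0|_\infty\le\mu_0(D_0)+\nu_0\le C(r+\sqrt m\,\delta R).$$
This is at most $\lambda$ when $C_3$ is large.

Compare $D_1$ with $D_0$ in the definition of $\Pi(V_1)$:
$$\tfrac12\|H_1\|_F^2+\eta\langle\Gamma(D_0-\Delta)+\zeta_0,H_1\rangle+\eta\lambda(|D_1|_1-|D_0|_1)\le0 .$$
Since $|\langle\zeta_0,H_1\rangle|\le\lambda(|D_1|_1+|D_0|_1)$, we obtain
$$\tfrac12\|H_1\|_F^2\le\|D_0-\Delta\|_F\|H_1\|_F+2\eta\lambda|D_0|_1 .$$
Thus $\|H_1\|_F\le CF$ by (13).

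For $1\le t<T$, apply (1) to (7), with $A=H_t-\eta\Gamma H_t$. The proximal map $\Pi$ is nonexpansive, so (4) gives
$$\|H_{t+1}\|_F\le\|V_{t+1}-V_t\|_F\le\chi\|H_t\|_F,\qquad |\zeta_t-\zeta_{t-1}|_\infty\le2\mu_t(H_t).$$
Therefore $\|H_t\|_F\le C\chi^tF$ for $1\le t\le T$. The constraint in $\Pi$ also gives $\|H_t\|\le2R$. It follows that
$$\sum_{t=1}^{T-1}\mu_t(H_t)\le C\sqrt m\,\delta\sum_{t\ge1}\Big[(t+1)^{3/2}\min\{R,\chi^tF\}+(t+1)^{5/2}\frac{\chi^tF}{\sqrt n}\Big]\le C\big(r+\ell^{5/2}\sqrt m\,\delta R\big).$$
For the last step, bound the minimum by $R$ when $t\le C\ell$, and by $\chi^{t/2}$ for larger $t$.

Set $\zeta=\zeta_{T-1}+\eta^{-1}(H_T-\eta\Gamma H_T)$. Since $\|H_T\|_F\le C\delta$, the preceding bounds and (14) give $|\zeta|_\infty\le\alpha\lambda/4$. Equation (15) becomes
$$V_T=D_T-\eta\big(\Gamma(D_T-\Delta)+\zeta\big).$$
The identity $D_T=\Pi(V_T)$ is now the optimality condition for minimizing $J_{\zeta,\lambda}$ over $\{\|D-D_0\|\le R\}$.

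By Lemma 3 and (13), the unconstrained minimizer satisfies $\|\tilde D-D_0\|\le2\kappa\rho\lambda+R/2\le R$. Hence $D_T=\tilde D$. ∎

*Proof of Theorem 1.* Take $C\ge8C_3(1+2K)$, and take $c\le1/(32C_3)$ small enough for Lemma 4.

The first run satisfies (13), with penalty $\lambda_1$, by (2). Since $\sqrt m\,\delta\le r$, the left side of (14) is at most
$$C_3(1+2K)\ell^{5/2}r+4C_3\kappa\rho\,\ell^{5/2}\sqrt m\,\delta\,\lambda_1\le\alpha\lambda_1/4 .$$
With probability at least $1-p^{2-\tau}$, its output therefore obeys (11) and (12) with penalty $\lambda_1$.

Condition on such an output. These bounds and $\lambda\le\lambda_1$ give (13) for the second run. Its left side in (14) is
$$C_3r+4C_3\kappa\rho\,\ell^5\sqrt m\,\delta\,\lambda\le\alpha\lambda/4 .$$
Lemmas 3 and 4 give (i)–(iii) for the second output, outside a further event of probability $p^{2-\tau}$. Taking the symmetric part preserves them, because $\Delta$ is symmetric. Part (iv) follows from (i) and (ii). ∎

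## Appendix B: Proof of Theorem 2

If $\delta$ exceeds the constant in the definition of $\check\Delta$, then (2) gives $\|\check\Delta-\Delta\|_F\le K\sqrt{ms}\le C\sqrt s\,r$.

Otherwise $T'\le C\ln(1/\delta)$, so Lemma 2 applies in every round. Its conclusions hold in all rounds with probability at least $1-p^{2-\tau}$. Put $\omega_t=\mu_t(D_{t+1})+\nu_t$. The projection ensures that $\omega_t\le C(t+1)^{5/2}r$.

The argument of the thresholding map in (8) equals
$$(\Delta-\eta\xi_t)+(I-\eta\Gamma)(D_{t+1}-\Delta),\qquad\text{where } |\xi_t|_\infty\le\omega_t .$$
By (1), $\mathcal S_{\eta\omega_t}(\Delta-\eta\xi_t)$ is supported on $S$ and lies within Frobenius distance $2\eta\omega_t\sqrt s$ of $\Delta$. Thresholding and projection are nonexpansive, and the projection fixes $\Delta$. Hence
$$\|D_t-\Delta\|_F\le\chi\|D_{t+1}-\Delta\|_F+2\eta\omega_t\sqrt s .$$
Iterating gives
$$\|\check\Delta-\Delta\|_F\le\chi^{T'}K\sqrt{ms}+C\sqrt s\,r\sum_{t\ge0}\chi^t(t+1)^{5/2}\le C\sqrt s\,r. \qquad ∎$$

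## Appendix C: Technical Lemmas and Proof of Theorem 3

In this appendix all constants are absolute, and $b>0$ is a sufficiently small one. For a pair of covariances, define
$$\beta=\max_{\Sigma\in\{\Sigma_x,\Sigma_y\}}\ \max_j\Big(\sum_k\|(\Sigma-I)^{(jk)}\|^2\Big)^{1/2}.$$

**Lemma 5.** Suppose $\beta\le1/15$ and each block row of $\Delta$ has at most two nonzero blocks. Then $\rho=2$ is admissible, and (A2) holds with $\kappa=2$, $\alpha=1/2$.

*Proof.* The indicator matrix of $S$ has row and column sums at most $2$, so its norm is at most $2$. Write $N_x=\Sigma_x-I$ and $N_y=\Sigma_y-I$. For $D$ supported on $S$,
$$|\Gamma D-D|_\infty=|N_xD+DN_y+N_xDN_y|_\infty\le(4\beta+2\beta^2)|D|_\infty\le\tfrac13|D|_\infty .$$
For the third term we used $\sum_{(i,i')\in S}\|N_x^{(ji)}\|\|N_y^{(i'k)}\|\le2\beta^2$. Thus $|(\Gamma D)_S|_\infty\ge\frac23|D|_\infty$ and $|(\Gamma D)_{S^c}|_\infty\le\frac13|D|_\infty$. ∎

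Fix $t\in(0,1]$. Call $E$ a *perturbation* if it vanishes outside one node pair $\{2i-1,2i\}$, with $i\le p/4$, and on that pair equals
$$\frac t2\begin{pmatrix}I_m&W\\W^\top&I_m\end{pmatrix},\qquad\|W\|\le1 .$$
All perturbations have the same trace, have rank at most $2m$, and satisfy $0\preceq E\preceq tI$. Put $v_n=1/n+F^2/n^2$.

**Lemma 6.** Under the hypotheses of Theorem 3, each perturbation $E$ can be assigned a random pair of Gaussian laws with these properties.

(a) Its precision difference is $\Delta_0+b^3E$. Here $\Delta_0$ is one fixed matrix, supported away from all the node pairs above, and its nonzero blocks have Frobenius norm at least $b^3\sqrt m$.

(b) It belongs to $\mathcal P(F)$ with probability at least $3/4$.

(c) The marginal laws $Q_E$ of the full data set satisfy $\mathrm{KL}(Q_E\|Q_{E'})\le Ct^2m/v_n$.

*Proof.* Put $h=\lfloor F^2/(8m)\rfloor$ and $q=mh$.

Suppose first that $q<6n$. Then $F^2<8(q+m)\le56n$. Take $\Sigma_x=I$, $\Sigma_y=(I+b^3E)^{-1}$ and $\Delta_0=0$. Lemma 5 gives (b). The Gaussian divergence formula gives $\mathrm{KL}\le Cn\|E-E'\|_F^2$, which proves (c).

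Now suppose that $q\ge6n$, so that $q\ge F^2/16$. Since $4h\le p/2$, there are disjoint sets $V_0,V_1$ of $h$ and $3h$ nodes that avoid all the node pairs. Choose a matrix $B_0$ with $3q$ columns, and rows indexed by the coordinates outside $V_1$, such that
$$B_0B_0^\top=b^2(I_{V_0}+E).$$
Here $I_{V_0}$ is the coordinate projection. The choice is possible because the right side has rank at most $q+2m\le3q$. Put $B=B_0O$, where $O$ is a Haar orthogonal matrix of order $3q$.

For $\gamma\ge1$, let the coordinates $z$ outside $V_1$ be standard Gaussian. Let the coordinates in $V_1$ be $\gamma B^\top z+\sqrt\gamma\,z'$, with $z'$ an independent standard Gaussian vector. The covariance and precision matrices are
$$\begin{pmatrix}I&\gamma B\\\gamma B^\top&\gamma I+\gamma^2B^\top B\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}I+\gamma BB^\top&-B\\-B^\top&\gamma^{-1}I\end{pmatrix}. \tag{16}$$
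Use $\gamma=1$ for $x$ and $\gamma=1+b$ for $y$. Then
$$\Delta=b^3(I_{V_0}+E)-\tfrac b{1+b}I_{V_1},$$
which proves (a).

*Proof of (b).* We have $\|\Delta\|_F^2\le b^2(4q+2m)\le F^2$. Both covariances are within $Cb$ of $I$ in spectral norm, so (A1) holds. It remains to bound $\beta$.

A uniform orthonormal $L\times m$ frame $U$ and a fixed $m\times L$ matrix $P$ satisfy $\mathbb E\|PU\|^2\le C\|P\|^2m/L$. This follows from concentration on the sphere and a net argument. It shows that each off-diagonal node block of the covariance in (16) has expected squared spectral norm at most $Cb^2/h$. For a block of $B^\top B$, first condition on one of the two column blocks of $O$. The other is then uniform in a space of dimension $3q-m\ge2q$.

Only $4h+2$ nodes are involved, and diagonal blocks of $\Sigma-I$ have norm at most $Cb$. Each function
$$f_j(O)=\Big(\sum_k\|(\Sigma-I)^{(jk)}\|^2\Big)^{1/2}$$
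therefore has mean at most $Cb$ on each component of the orthogonal group. It is $Cb$-Lipschitz in Frobenius norm. Concentration on each component [24, Ch. 5] shows that $f_j$ exceeds its mean by $bz$ with probability at most $e^{-cqz^2}$.

A union bound over at most $12q$ functions gives $\beta\le Cb$ with probability at least $3/4$. Lemma 5 now proves (b).

*Proof of (c).* Let $Z$ stack the $2n$ observations of the coordinates outside $V_1$, with the $y$ rows multiplied by $\sqrt{1+b}$. Let $Y$ stack the coordinates in $V_1$, with the $y$ rows divided by $\sqrt{1+b}$. Then
$$Y=ZB_0O+\Xi,$$
where $\Xi$ is an independent standard Gaussian matrix. The law of $Z$ depends on neither $E$ nor $O$.

Put $\Lambda=b^2Z(I_{V_0}+E)Z^\top$, and define $\Lambda'$ from $E'$. The matrices $ZB_0$ and $[\Lambda^{1/2},0]$ have the same row Gram matrix, so they differ by a right orthogonal factor. Given $Z$, the matrix $Y$ thus has the law of $[\Lambda^{1/2},0]O+\Xi$. The chain rule and convexity of the divergence give
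$$\mathrm{KL}(Q_E\|Q_{E'})\le\tfrac12\mathbb E\|\Lambda^{1/2}-\Lambda'^{1/2}\|_F^2\le\tfrac12\mathbb E\operatorname{tr}\big[(\Lambda-\Lambda')\Lambda^{-1}(\Lambda-\Lambda')\big].$$
For the second inequality, take eigenpairs $(\lambda_i,u_i)$ of $\Lambda$ and $(\lambda'_j,u'_j)$ of $\Lambda'$, and use
$$u_i^\top(\Lambda^{1/2}-\Lambda'^{1/2})u'_j=\frac{u_i^\top(\Lambda-\Lambda')u'_j}{\sqrt{\lambda_i}+\sqrt{\lambda'_j}} .$$

Let $Z_0$ consist of the $q$ columns of $Z$ in $V_0$. Then $\Lambda\succeq b^2Z_0Z_0^\top$, and $Z_0$ is independent of $\Lambda-\Lambda'$. The inverse Wishart mean gives $\mathbb E(Z_0Z_0^\top)^{-1}\preceq I/(q-2n-1)$. Since $E-E'$ is symmetric with trace zero,
$$\mathbb E\|Z(E-E')Z^\top\|_F^2\le(1+b)^2\,2n(2n+1)\|E-E'\|_F^2 .$$
Hence the divergence is at most $Cn^2t^2m/q\le Ct^2m/v_n$. ∎

*Proof of Theorem 3.* We use Fano's inequality in the following form. Suppose $L\ge256$ laws each have divergence at most $\frac18\ln L$ from one reference law. Then every guess of a uniformly chosen index is wrong with probability at least $3/4$.

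An estimate of $\Delta$ with error below half the minimum separation determines the index. So does an exact graph estimate, if the graphs are distinct.

*Gaussian families.* In the first family, take $W=I$ and vary the node pair. Then $\ln L\ge\frac12\ln p$, and the graphs are distinct.

In the second family, used only when $m^2\ge\ln p$, fix the pair and vary $W$. At least half of the $m\times m$ sign matrices have norm at most $C\sqrt m$. A Hamming ball of radius $m^2/4$ contains at most a fraction $e^{-m^2/8}$ of all sign matrices. Greedy selection and rescaling therefore give $L\ge\frac12e^{m^2/8}$ contractions at pairwise Frobenius distance at least $c\sqrt m$.

In both families $L\ge256$ when $p_0$ is large, and the matrices $\Delta$ are separated by $ct\sqrt m$ in $|\cdot|_\infty$. Take $t^2=\min\{1,cv_n\ln L/m\}$. By Lemma 6(c), Fano's inequality applies. By Lemma 6(b), with probability at least $1/2$ the guess is wrong and the pair of laws lies in $\mathcal P(F)$. Some member of $\mathcal P(F)$ thus has failure probability at least $1/2$.

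This proves (iii). The first family also proves (ii) at signal level $c\min\{\sqrt m,\sqrt{v_n\ln p}\}$.

*A heavy-tailed family.* Put $\omega=\min\{1/2,\max(\epsilon,\ln p/(40n))\}$ and $L=\lfloor p/2\rfloor$. Start from a standard Gaussian vector. To each node pair $i\le L$, independently, add
$$b\,\omega^{-1/4}\xi_i\,(z_i,z_i),\qquad \xi_i\sim\mathrm{Bernoulli}(\omega),\quad z_i\sim N(0,I_m),$$
with all these variables independent. Call the resulting law $P_0$. Let $P_i$ be the same law with $\xi_i$ set to zero. Hypothesis $i$ is $(P_x,P_y)=(P_0,P_i)$.

Let $v$ be a unit vector, with restriction $v_i$ to pair $i$. Given the $\xi_i$, the projection on $v$ is Gaussian with variance at most $1+2b^2\omega^{-1/2}\sum_i\xi_i\|v_i\|^2$. This variance has $L_2$ norm at most $1+2b^2$. So the fourth moment is at most $3(1+2b^2)^2\le K^2$. The covariances dominate $I$, and (A1) holds.

Under hypothesis $i$, $\Delta$ has four nonzero blocks, all on pair $i$, each equal to
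$$\frac{b^2\sqrt\omega}{1+2b^2\sqrt\omega}\,I_m .$$
Also $\beta\le2b^2$ and $\|\Delta\|_F\le2b^2\sqrt m\le F$. By Lemma 5, every hypothesis belongs to $\mathcal P(F)$.

As measures, $P_0\ge(1-\omega)P_i$. If $\omega\le\epsilon$, then $P_0$ is an admissible contamination of every $P_i$, and all hypotheses can produce the same data law. Otherwise, without contamination,
$$\mathrm{KL}(P_i^{\otimes n}\|P_0^{\otimes n})\le-n\ln(1-\omega)\le2n\omega\le\tfrac18\ln L .$$
Fano's inequality proves (i) and (ii) at level $c\sqrt{m\omega}$. Taking the larger of the Gaussian and heavy-tailed bounds completes the proof. ∎
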